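# Statistical Efficiency of Factorized Priors for Correlated Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic combinatorial semi-bandits with $n$ arms, actions of size at most $m$, and outcomes that are sub-Gaussian with a known matrix $\mathbf C$. The policy CTS-Gaussian of Perrault, Boursier, Perchet and Valko samples the arms independently, after replacing $\mathbf C$ by a diagonal matrix that dominates it on every action. We ask which diagonal is best, and how much is lost by factorizing.

Even checking a candidate diagonal is intractable. Nevertheless, we give a polynomial-time factorized policy that matches the regret bound of all valid diagonals at once. For linear rewards, its asymptotic regret is at most $O(\log n)$ times that of the hardest classical bandit formed from disjoint pieces of the actions. No policy can avoid this logarithm. It follows that, for every $\mathbf C$, a factorized prior is optimal in the worst case over action spaces, up to a logarithmic factor. The existing covariance-dependent rates can be too large by a factor $\sqrt m$.

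## 1 Introduction

In a stochastic multi-armed bandit (MAB), an agent repeatedly picks an arm and observes its outcome. If the suboptimal arms are Gaussian, with variances $\sigma_j^2$ and gaps $\Delta_j$, the optimal regret grows as $\big(\sum_j 2\sigma_j^2/\Delta_j\big)\log T$ (Lai and Robbins, 1985).

In a combinatorial bandit with semi-bandit feedback (CMAB), the agent picks a set of arms, called an action, and observes all of their outcomes. The regret then depends on the dependence between arms. Following Degenne and Perchet (2016), we describe this dependence by a sub-Gaussian matrix $\mathbf C$.

The best explicit upper bounds in terms of $\mathbf C$ are built from the row sums $\sum_{j\in A}(0\vee C_{ij})$ (Perrault et al., 2020a,b; Zhou et al., 2024; Kim et al., 2025). The corresponding lower bounds use disjoint actions, for which CMAB reduces to MAB. The two sides agree for special matrices, such as block-diagonal ones with nonnegative entries and blocks of size $m$. For other matrices they can be polynomially far apart.

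Perrault et al. (2020a) obtained an efficient policy by discarding the off-diagonal structure. Their CTS-Gaussian takes a vector $\mathbf D$ such that $\mathbf C\preceq\operatorname{diag}(\mathbf D)$ on every action; we call such a vector *admissible*. The policy samples the arms independently, and its regret bound is proportional to $\sum_iD_i/\Delta_{i,\min}$. They obtain one admissible vector from row sums, but there are many others. This suggests the following question.

> What does the best admissible vector achieve, and how far is that from optimal?

Searching for this vector directly looks hopeless. When all sets of size $m$ are actions, testing a constant vector amounts to computing the largest $m$-sparse eigenvalue of $\mathbf C$, which is NP-hard (Magdon-Ismail, 2017).

**Table 1.** Order of the factor in front of $\log T$. The quantities $\gamma,\tau,\omega$ are defined in Section 2. The quantity $\tau$ is at most $2\gamma$, and at most $\sum_iD_i/\Delta_{i,\min}$ for every admissible $\mathbf D$. ESCB-C estimates the covariance, and its leading term for small gaps is shown.

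| Policy | Rewards | Efficient | Factor |
|---|---|---|---|
| ESCB-C (Perrault et al., 2020b) | linear | no | $\gamma\log^2m$ |
| CTS-Gaussian (Perrault et al., 2020a) | Lipschitz | given $\mathbf D$ | $\log^2(m)\sum_iD_i/\Delta_{i,\min}$ |
| **Self-tuned CTS** (Theorems 1, 2) | Lipschitz | yes | $\tau\log m\lesssim\omega\log m\log n$ |
| **Self-tuned CTS** (Theorems 1, 2) | linear | yes | $\tau\lesssim\omega\log n$ |
| **Lower bound** (Theorem 3) | linear | | $\omega\log n$ on some instances |

**Further related work.** For independent outcomes, Perrault (2022) reduced $\log^2m$ to $\log m$, and Wagenmaker et al. (2021) removed this factor with a computationally inefficient design. Zhang and Combes (2021, 2024) showed that Thompson sampling can have exponential lower-order terms, and gave a variant that avoids them. Kakaria et al. (2026) bound the Bayesian regret under a correlated prior on the means.

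The optimal constant of a single instance is the value of the program of Graves and Lai (1997). Cuvelier et al. (2021) solve it efficiently for uncorrelated Gaussian outcomes on several action spaces. We do not claim to attain that constant on each instance.

### 1.1 Contributions

We first show that $\mathbf D$ need not be chosen. *Self-tuned CTS* solves one small convex program on the action it has just played. Its regret is governed by a quantity $\tau$ that is at least as good as every admissible vector (Theorem 1).

We then compare $\tau$ with $\omega$, where $2\omega$ is the Lai–Robbins constant of the hardest MAB formed from disjoint pieces of the actions. An inequality of Grothendieck type gives $\omega\le\tau\le O(\omega\log n)$ (Theorem 2). We construct overlapping actions on which every consistent policy pays this logarithm (Theorem 3). The construction needs negative correlations, since without them the Graves–Lai constant is at most $2\omega$ (Theorem 4).

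These results determine the worst-case regret for every matrix $\mathbf C$ up to a logarithmic factor, and show that an efficient factorized policy attains it (Corollary 1).

## 2 Model

The action space is a family $\mathcal A$ of subsets of $[n]$, each of size at most $m$. The empty action is allowed. The outcome vectors $\mathbf X_t\in\mathbb R^n$ are i.i.d., with unknown mean $\boldsymbol\mu^*$. At round $t$, the agent chooses $A_t\in\mathcal A$ from the history $\mathcal H_t$ and its own randomness. It then observes $(X_{i,t})_{i\in A_t}$.

For a known reward function $r$, set
$$\Delta(A)\triangleq\max_{A'\in\mathcal A}r(A',\boldsymbol\mu^*)-r(A,\boldsymbol\mu^*),\qquad \Delta_t\triangleq\Delta(A_t),\qquad R_T\triangleq\mathbb E\sum_{t\le T}\Delta_t .$$
We write $\mathbf e_S$ for the incidence vector of a set $S$, and $\mathbf x_S$, $\mathbf C_S$ for restrictions to $S$. The reward is *linear* if $r(A,\boldsymbol\mu)=\mathbf e_A^{\mathsf T}\boldsymbol\mu$. Our assumptions are those of the multivariate sub-Gaussian setting of Perrault et al. (2020a).

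**Assumption 1.** A polynomial-time oracle returns $\mathrm{Oracle}(\boldsymbol\mu)\in\arg\max_{A\in\mathcal A}r(A,\boldsymbol\mu)$. The agent knows at most $n$ actions that cover $[n]$.

**Assumption 2.** For all $A,\boldsymbol\mu,\boldsymbol\mu'$, we have $|r(A,\boldsymbol\mu)-r(A,\boldsymbol\mu')|\le B\|(\boldsymbol\mu-\boldsymbol\mu')_A\|_1$.

**Assumption 3.** The agent knows $\mathbf C\succeq0$, with positive diagonal, such that $\mathbb E\,e^{\boldsymbol\lambda^{\mathsf T}(\mathbf X-\boldsymbol\mu^*)}\le e^{\boldsymbol\lambda^{\mathsf T}\mathbf C\boldsymbol\lambda/2}$ for all $\boldsymbol\lambda\in\mathbb R^n$.

Let $\mathcal A^-$ be the set of suboptimal actions, assumed nonempty, and let $\Delta_{\min}$ be their smallest gap. Let $\Delta_{i,\min}$ be the smallest gap of a suboptimal action containing $i$, or $\infty$ if there is none. Put $v(S)\triangleq\mathbf e_S^{\mathsf T}\mathbf C\mathbf e_S$. We use three measures of complexity.

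- The *row-sum rate* of earlier work, where an empty maximum is $0$, is
$$\gamma\triangleq\sum_{i}\ \max_{A\in\mathcal A^-,\,i\in A}\frac{\sum_{j\in A}(0\vee C_{ij})}{\Delta(A)}.$$
- The *best diagonal rate* is
$$\tau\triangleq\min\Big\{\sum_iz_i:\ \mathbf z\in\mathbb R_+^n,\ \ \mathbf C_A\preceq\Delta(A)\operatorname{diag}(\mathbf z_A)\ \text{ for all }A\in\mathcal A^-\Big\}.$$
- The *disjoint rate*, where the actions $A_j$ need not be distinct, is
$$\omega\triangleq\max\Big\{\sum_j\frac{v(S_j)}{\Delta(A_j)}:\ S_j\subset A_j\in\mathcal A^-,\ \text{ the }S_j\text{ pairwise disjoint}\Big\}.$$

Each family in the definition of $\omega$ describes a Gaussian MAB, whose $j$-th suboptimal arm has variance $v(S_j)$ and gap $\Delta(A_j)$.

## 3 Regret bound for self-tuned CTS

For an action $A$, define the set of *safe precisions*
$$\mathcal P_A\triangleq\big\{\mathbf p\in\mathbb R_+^A:\ \mathbf C_A^{1/2}\operatorname{diag}(\mathbf p)\,\mathbf C_A^{1/2}\preceq\mathbf I\big\}.$$
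A positive vector $\mathbf p$ is safe exactly when $\mathbf C_A\preceq\operatorname{diag}(\mathbf p)^{-1}$.

At round $t$, the policy selects $\mathbf p_t\in\mathcal P_{A_t}$. It then updates its belief as if the observations were independent Gaussians with precisions $p_{i,t}$. With $p_{i,t}=0$ for $i\notin A_t$, let
$$W_{i,t}\triangleq\sum_{s\le t}p_{i,s},\qquad\bar\mu_{i,t}\triangleq\frac{\sum_{s\le t}p_{i,s}X_{i,s}}{W_{i,t}},\qquad V_{i,t}\triangleq\frac1{W_{i,t-1}},\qquad V_t(S)\triangleq\sum_{i\in S}V_{i,t}.$$

> **Algorithm 1: Self-tuned CTS**
>
> **Input:** the matrix $\mathbf C$ and a parameter $\beta>1$.
>
> **Initialization:** play the covering actions, with $p_{i,t}=1/(mC_{ii})$ for $i\in A_t$.
>
> **At each later round $t$:**
> 1. Draw $\boldsymbol\theta_t\sim\bigotimes_i\mathcal N(\bar\mu_{i,t-1},\beta V_{i,t})$ and play $A_t=\mathrm{Oracle}(\boldsymbol\theta_t)$.
> 2. Choose $\mathbf p_t$ maximizing $\sum_{i\in A_t}V_{i,t}\log p_i$ over $\mathbf p\in\mathcal P_{A_t}$.
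> 3. Observe the outcomes, and update $W_{i,t}$ and $\bar\mu_{i,t}$.

For diagonal $\mathbf C$, line 2 returns $p_{i,t}=1/C_{ii}$, so the policy is CTS-Gaussian up to initialization. In general, line 2 is a concave maximization in at most $m$ variables, and it need not be solved exactly. The analysis only uses that $\mathbf p_t\in\mathcal P_{A_t}$ is positive and satisfies
$$\sum_{i\in A_t}V_{i,t}\,\frac{p'_i}{p_{i,t}}\le2V_t(A_t)\qquad\text{for all }\mathbf p'\in\mathcal P_{A_t}.\tag{1}$$
Such a vector can be computed in polynomial time (Lemma 1).

**Theorem 1.** *There is a universal constant $K$ such that, under Assumptions 1–3, Algorithm 1 satisfies*
$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le K\beta B^2\log(em)\,\tau .$$
*If the reward is linear, then $\limsup_{T\to\infty}R_T/\log T\le K\beta\tau$.*

The proof is in Appendix A. The next proposition, proved in Appendix B, compares $\tau$ with the earlier rates.

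**Proposition 1.** *We have $\tau\le\sum_iD_i/\Delta_{i,\min}$ for every admissible $\mathbf D$. We also have $\tau\le2\gamma$.*

**Why one rule competes with all diagonals.** Condition (1) is the proportional fairness criterion of Kelly (1997), with weights $V_{i,t}$. No safe vector can be much more precise than $\mathbf p_t$ on arms that carry most of the uncertainty. The analysis can therefore compare $\mathbf p_t$ with the optimizer of $\tau$, although the policy knows neither this optimizer nor the gaps. Fusing observations through a dominating covariance is an old idea in estimation (Julier and Uhlmann, 1997).

**Worst-case dependence.** Suppose only that each $X_i$ is $\kappa_i^2$-sub-Gaussian. Theorem 1 then holds with $\mathbf C=\boldsymbol\kappa\boldsymbol\kappa^{\mathsf T}$, as explained after Lemma 4. Since $D_i=m\kappa_i^2$ is admissible, the policy matches the CUCB rate of Kveton et al. (2015) for linear rewards, without clipping its samples.

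## 4 Comparison with disjoint actions

Let $\rho\triangleq\max_iC_{ii}/\min_iC_{ii}$ and $\Lambda\triangleq1+\log\min(n,m\rho)$. When all arms have the same variance, $\Lambda=\log(em)$.

**Theorem 2.** *For every instance, $\omega\le\tau\le19\Lambda\,\omega$.*

The proof is in Appendix C. For a single suboptimal action, the little Grothendieck inequality (see Nesterov, 1998) gives $\tau=O(\omega)$. With many actions, one diagonal must serve all of them, while each arm may be used only once in $\omega$. Our proof first dominates incidence vectors, in the spirit of the factorization theorem of Pisier (1986), and then passes to arbitrary vectors.

For linear rewards, Theorems 1 and 2 give regret $O(\omega\log n\log T)$. One might blame the factor $\log n$ on the factorized prior. The next result shows that it is a statistical cost of overlapping actions.

Call a policy *consistent* on $(\mathcal A,\mathbf C)$ if, for linear rewards and $\mathbf X\sim\mathcal N(\boldsymbol\mu,\mathbf C)$, it has $R_T=o(T^a)$ for all $a>0$ and all $\boldsymbol\mu\in\mathbb R^n$.

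**Theorem 3.** *For arbitrarily large $n$, there are Gaussian instances with linear rewards and $\omega>0$ on which every consistent policy satisfies*
$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ge\frac{\omega\log n}{400}.$$

**Idea of the construction** (Appendix D). The arms form $H\asymp\log n$ levels, and a typical arm of level $l$ lies in a fraction $2^{-l}$ of the actions. The same noise variables drive all levels. A shift of the means that improves one action at every level then looks, from any other action, like a shift of a single noise variable. This gives regret of order $H^2$.

Disjoint sets cannot be aligned with the noise at many levels simultaneously. Their total variance is only of order $H$.

### 4.1 Optimality for every sub-Gaussian matrix

Let $\mathcal F$ be a family of sets of size at most $m$ that is closed under taking subsets and contains all singletons. Examples are all sets of size at most $m$, and the matchings of a graph. Define
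$$v^*(\mathcal F,\mathbf C)\triangleq\max\Big\{\sum_jv(S_j):\ S_j\in\mathcal F\text{ pairwise disjoint}\Big\}.$$

**Corollary 1.** *Fix $\mathbf C$, $\mathcal F$ and $\Delta>0$, and consider linear rewards.*

*(a) On every instance with $\mathcal A\subset\mathcal F$ and $\Delta_{\min}\ge\Delta$, Algorithm 1 satisfies*
$$\limsup_{T\to\infty}R_T/\log T\le19K\beta\Lambda\,v^*(\mathcal F,\mathbf C)/\Delta.$$

*(b) On one such instance, every consistent policy satisfies*
$$\liminf_{T\to\infty}R_T/\log T\ge2v^*(\mathcal F,\mathbf C)/\Delta.$$

Part (b) is the usual lower bound for disjoint actions (Degenne and Perchet, 2016; Perrault et al., 2020b). Part (a) shows that it is tight up to $O(\Lambda)$ for every matrix. In this worst-case sense, no correlated prior can improve on the factorized one by more than $O(\Lambda)$.

### 4.2 The case of nonnegative correlations

Consider linear rewards, $\mathbf X\sim\mathcal N(\boldsymbol\mu^*,\mathbf C)$ with $\mathbf C\succ0$, and a unique optimal action $A^*$. The Graves–Lai constant $c^*$ is the infimum of $\sum_{A\in\mathcal A^-}\alpha_A\Delta(A)$ over the vectors $\boldsymbol\alpha\ge0$ such that
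$$\frac12\sum_{A\in\mathcal A^-}\alpha_A\,\mathbf d_A^{\mathsf T}\mathbf C_A^{-1}\mathbf d_A\ge1$$
whenever $\mathbf d_{A^*}=0$ and $A^*$ is not optimal for $\boldsymbol\mu^*+\mathbf d$.

**Theorem 4.** *If all entries of $\mathbf C$ are nonnegative, then $c^*\le2\omega$. Equality holds when the actions are disjoint.*

The proof is in Appendix E. For nonnegative correlations, overlap therefore costs nothing in the Graves–Lai bound, not even a constant factor.

## 5 Examples

**Row sums can lose $\sqrt m$.** Take $m\ge2$ and $n\ge m^2$. Let $u_i=1$ for $i<m$ and $u_i=m^{-1/2}$ otherwise. Consider the one-factor model with unit variances,
$$\mathbf C=\mathbf u\mathbf u^{\mathsf T}+\operatorname{diag}(1-u_i^2).$$
By Cauchy–Schwarz, $D_i=1+mu_i^2$ is admissible for every action space. Hence $\tau\le3n/\Delta_{\min}$, and the worst-case regret for this matrix, with linear rewards, has order $n\log T/\Delta_{\min}$.

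Now take the actions $[m-1]\cup\{i\}$ for $i\ge m$, one of them optimal and the others with gap $\Delta$. Then $\gamma\ge(n-m)(m-1)/(\sqrt m\,\Delta)$, which is of order $n\sqrt m/\Delta$. The bound of Degenne and Perchet (2016) and that of CUCB are of order $nm/\Delta$.

**Every fixed diagonal can lose $m$.** Let all entries of $\mathbf C$ equal $1$ and all means equal $-\Delta$. Let $\mathcal A$ consist of all sets of size at most $m$, with linear rewards. Then $z_i=1/\Delta$ is feasible, so $\tau\le n/\Delta$.

An admissible $\mathbf D$ must satisfy $\sum_{i\in A}D_i\ge m^2$ whenever $|A|=m$. Averaging over $A$ gives $\sum_iD_i/\Delta_{i,\min}\ge nm/\Delta$.

## 6 Conclusion and future work

A factorized prior, tuned on the actions as they are played, attains the worst-case regret for every sub-Gaussian matrix up to logarithmic factors. For linear rewards, the largest possible ratio between the asymptotic regret and the disjoint rate is $\Theta(\log n)$.

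Our bounds are asymptotic in $T$. The lower-order terms in the proof are exponential in the dimension, and the variance boost of Zhang and Combes (2024) might make them polynomial for linear rewards. We also assume that $\mathbf C$ is known. Since the tuning only involves the action just played, a version that estimates $\mathbf C$ seems within reach. Finally, we do not know whether the extra factor $\log m$ for nonlinear rewards is needed.

## A Proof of Theorem 1

Dividing $r$ by $B$, we may assume $B=1$. In this appendix, a "round" is a round after the initialization, and $O(\cdot)$ and $o(\cdot)$ may depend on the instance and on $\beta$. Put $w_0\triangleq1/(m\max_iC_{ii})$. After the initialization, $W_{i,t}\ge w_0$, and $V_{i,t}$ is nonincreasing in $t$.

### A.1 Preliminary lemmas

**Lemma 1.** *The set $\mathcal P_A$ is convex, compact and closed under decreasing coordinates. It contains every $\mathbf p\ge0$ with $\sum_ip_iC_{ii}\le1$, and its elements satisfy $p_i\le1/C_{ii}$. The maximizer in line 2 satisfies (1). A positive safe vector satisfying (1) can be computed in polynomial time.*

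*Proof.* Convexity and closure under decreasing coordinates follow from the definition. With $\mathbf P=\operatorname{diag}(\mathbf p)$, membership is equivalent to $\mathbf P^{1/2}\mathbf C_A\mathbf P^{1/2}\preceq\mathbf I$. The trace and the diagonal of this matrix give the two stated bounds, and hence compactness. The maximizer is positive, and its first-order condition is (1) with $1$ in place of $2$.

For the last claim, let $a_i=V_{i,t}/V_t(A)$, $p^0_i=1/(mC_{ii})$ and $\mathcal Q=\frac34\mathcal P_A+\frac14\mathbf p^0\subset\mathcal P_A$. The ellipsoid method finds $\mathbf p\in\mathcal Q$ that maximizes $\sum_ia_i\log p_i$ over $\mathcal Q$ within $1/(256m^2)$.

For $\mathbf p''\in\mathcal Q$, the numbers $x_i=p_i''/p_i-1$ lie in $[-1,4m]$. Moving a fraction $\eta=1/(64m^2)$ of the way towards $\mathbf p''$ gains at least $\eta\sum_ia_ix_i-16m^2\eta^2$. Hence $\sum_ia_ix_i\le1/2$. Taking $\mathbf p''=\frac34\mathbf p'+\frac14\mathbf p^0$ gives (1). ∎

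**Lemma 2.** *If $A$ was played in $N\ge1$ rounds before round $t$, then $V_t(A)\le2m^2/(w_0N)$.*

*Proof.* Assume $A\ne\emptyset$. If $A_s=A$, condition (1) with $\mathbf p'=\mathbf e_{\{i\}}/C_{ii}$ gives $p_{i,s}\ge V_{i,s}/(2C_{ii}V_s(A))$. So an arm of $A$ with the smallest weight $W_{i,s-1}$ gains at least $w_0/2$.

Let $w=\min_{i\in A}W_{i,t-1}$. Before each such gain, the weight of the arm lies in $[w_0,w]$. Each arm therefore receives at most $2w/w_0$ such gains. Thus $N\le2mw/w_0$, and we conclude with $V_t(A)\le m/w$. ∎

Define $y_{i,t}\triangleq\log(W_{i,t}/W_{i,t-1})=\log(1+V_{i,t}p_{i,t})$. Call round $t$ *regular* if $V_{i,t}p_{i,t}\le1$ for all $i$.

**Lemma 3.** *Let $t$ be regular, let $\mathbf C_{A_t}\preceq\operatorname{diag}(\mathbf D)$, and let $G\subset A_t$ satisfy $V_t(G)\ge V_t(A_t)/2$. Then*
$$V_t(A_t)\le16\sum_{i\in G}D_i\,y_{i,t}.$$

*Proof.* Use Cauchy–Schwarz, then (1) with $p_i'=1/D_i$, and $x\le2\log(1+x)$ on $[0,1]$:
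$$\frac{V_t(A_t)^2}4\le V_t(G)^2\le\sum_{i\in G}\frac{V_{i,t}}{D_ip_{i,t}}\cdot\sum_{i\in G}D_iV_{i,t}p_{i,t}\le2V_t(A_t)\cdot2\sum_{i\in G}D_iy_{i,t}.\qquad∎$$

**Lemma 4.** *Let $U_s\triangleq\sum_iW_{i,s-1}(\bar\mu_{i,s-1}-\mu_i^*)^2$. For every $a>0$,*
$$\mathbb P\Big[\max_{s\le t}U_s>2a\log t\Big]\le t^{-a+o(1)}.$$

*Proof.* We combine peeling with a Gaussian mixture, as Degenne and Perchet (2016) do. The vector $\mathbf p_s$ is safe and is chosen before $\mathbf X_s$ is seen. By Assumption 3,
$$\mathbb E\Big[e^{\sum_i\lambda_ip_{i,s}(X_{i,s}-\mu_i^*)}\,\Big|\,\mathcal H_s,\boldsymbol\theta_s\Big]\le e^{\sum_i\lambda_i^2p_{i,s}/2}.\tag{2}$$
Set $Y_{i,s}=\sum_{s'\le s}p_{i,s'}(X_{i,s'}-\mu_i^*)$. Then $\exp\big(\sum_i\lambda_iY_{i,s}-\frac12\sum_i\lambda_i^2W_{i,s}\big)$ is a supermartingale starting at $1$.

Fix $\varepsilon>0$ and a positive vector $\mathbf w$, and average over independent $\lambda_i\sim\mathcal N(0,1/(\varepsilon w_i))$. This gives the supermartingale
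$$M_s=\prod_i\sqrt{\frac{\varepsilon w_i}{\varepsilon w_i+W_{i,s}}}\ \exp\Big(\frac{Y_{i,s}^2}{2(\varepsilon w_i+W_{i,s})}\Big).$$
When $w_i\le W_{i,s}\le2w_i$ for all $i$, we have $M_s\ge\big(\frac{\varepsilon}{2+\varepsilon}\big)^{n/2}e^{U_{s+1}/(2+2\varepsilon)}$.

Since $w_0\le W_{i,s}\le t/C_{ii}$, a grid of $O(\log^nt)$ vectors $\mathbf w$ covers all cases. Ville's inequality and a union bound give probability $O(\log^nt)\,t^{-a/(1+\varepsilon)}$. The claim follows because $\varepsilon$ is arbitrary. ∎

Assumption 3 is used only in (2). Under worst-case dependence, Hölder's inequality bounds the left side of (2) by $\exp\big(\frac12(\sum_i\kappa_i|\lambda_i|p_{i,s})^2\big)$. For $\mathbf C=\boldsymbol\kappa\boldsymbol\kappa^{\mathsf T}$, safety means $\sum_i\kappa_i^2p_{i,s}\le1$. So (2) again holds, by Cauchy–Schwarz.

### A.2 Main proof

Write $\theta_{i,s}=\bar\mu_{i,s-1}+\sqrt{\beta V_{i,s}}\,\xi_{i,s}$, where $\boldsymbol\xi_s$ is standard Gaussian. Let $a\triangleq(1+\beta)/2$ and $\ell_t\triangleq64\beta\log t$. Consider the event
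$$\mathfrak G_t\triangleq\big\{U_s\le2a\log t\ \text{ and }\ \|\boldsymbol\xi_s\|_2^2\le6\log t\ \text{ for all rounds }s\le t\big\}.$$
By Lemma 4 and the chi-square tail bound, $\mathbb P[\neg\mathfrak G_t]\le t^{-(a\wedge2)+o(1)}$.

On $\mathfrak G_t$, the triangle inequality gives $\sum_iW_{i,s-1}(\theta_{i,s}-\mu^*_i)^2\le16\beta\log t$. By Cauchy–Schwarz,
$$\|(\boldsymbol\theta_s-\boldsymbol\mu^*)_S\|_1\le\tfrac12\sqrt{\ell_tV_s(S)}\qquad\text{for all }S\subset[n]\text{ and all rounds }s\le t.\tag{3}$$

**Step 1: suboptimal actions are played only while uncertain.** We first show that an optimal action is played polynomially often. This strategy is used by Kaufmann et al. (2012) and Zhang and Combes (2024).

If $\|\boldsymbol\theta_s-\boldsymbol\mu^*\|_\infty\le\Delta_{\min}/(3m)$, then $\Delta_s=0$. Given $\mathcal H_s$, this event has the form $\{\boldsymbol\xi_s\in\mathcal K+\mathbf h\}$, where $\|\mathbf h\|_2^2=U_s/\beta$ and $\mathcal K$ is a centered box. The sides of $\mathcal K$ are bounded below, because $W_{i,s-1}\ge w_0$. By symmetry of $\mathcal K$,
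$$\mathbb P[\boldsymbol\xi\in\mathcal K+\mathbf h]=e^{-\|\mathbf h\|_2^2/2}\,\mathbb E\big[\mathbb I\{\boldsymbol\xi\in\mathcal K\}\cosh(\mathbf h^{\mathsf T}\boldsymbol\xi)\big]\ge c\,e^{-U_s/(2\beta)},$$
where $c\in(0,1]$ depends only on the instance and on $\beta$.

Hence, for each round $s<t$, the event $\{\Delta_s=0\text{ or }U_s>2a\log t\}$ has conditional probability at least $ct^{-a/\beta}$. By the Chernoff bound, $\Omega(t^{1-a/\beta})$ of these events occur, except with probability $\exp(-\Omega(t^{1-a/\beta}))$.

So, outside an event whose probability is summable in $t$, the event $\mathfrak G_t$ holds and some optimal action $A^*$ has been played $\Omega(t^{1-a/\beta})$ times. For large $t$, Lemma 2 then gives $\ell_tV_t(A^*)\le\Delta_{\min}^2$. Since $r(A_t,\boldsymbol\theta_t)\ge r(A^*,\boldsymbol\theta_t)$, inequality (3) yields
$$\Delta_t\le\tfrac12\Delta_{\min}+\tfrac12\sqrt{\ell_tV_t(A_t)}.$$
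As $\Delta_t$ is either $0$ or at least $\Delta_{\min}$, this implies $\Delta_t^2\le\ell_tV_t(A_t)$.

In an irregular round, some weight $W_{i,t-1}\in[1/(mC_{ii}),1/C_{ii})$ more than doubles. There are thus at most $n\lceil\log_2m\rceil$ irregular rounds. Let $\mathcal T$ be the set of regular rounds $t\le T$ with $0<\Delta_t^2\le\ell_TV_t(A_t)$. We have shown that
$$R_T\le\mathbb E\sum_{t\in\mathcal T}\Delta_t+O(1).\tag{4}$$

**Step 2: bound for Lipschitz rewards.** Let $\mathbf z$ attain $\tau$. For every arm of a suboptimal action, $C_{ii}\le z_i\Delta_{i,\min}$. For $t\in\mathcal T$, take
$$D_i=2\min(\Delta_tz_i,\ mC_{ii}),\qquad G_t=\{i\in A_t:\ V_{i,t}\ge V_t(A_t)/(2m)\}.$$
The vector $(1/D_i)_{i\in A_t}$ is at most the average of the safe vectors $(1/(\Delta_tz_i))_i$ and $(1/(mC_{ii}))_i$. It is therefore safe. Also $V_t(G_t)\ge V_t(A_t)/2$, so Lemma 3 applies.

Put $b_t=\sqrt{\ell_TV_t(A_t)}$ and $u_{i,t}=W_{i,t}\Delta_{i,\min}^2/\ell_T$. Since $b_t\ge\Delta_t$ and $b_t\ge\sqrt{\ell_TV_{i,t}}$ for $i\in A_t$,
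$$\Delta_t\le\frac{\ell_TV_t(A_t)}{b_t}\le16\,\ell_T\sum_{i\in G_t}\frac{D_i}{b_t}\,y_{i,t}\le32\,\ell_T\sum_{i\in G_t}z_i\min\big(1,m\sqrt{u_{i,t-1}}\big)\log\frac{u_{i,t}}{u_{i,t-1}}.$$
If $i\in G_t$, then $V_{i,t}\ge\Delta_t^2/(2m\ell_T)$. So $u_{i,t-1}\le2m$, and $u_{i,t}\le4m$ by regularity. Comparing the sum over $t$ with an integral gives
$$\sum_{t\in\mathcal T}\Delta_t\le32\,\ell_T\,\tau\int_0^{4m}\min(1,m\sqrt u)\,\frac{du}u=32\,\ell_T\,\tau\,\big(2+\log(4m^3)\big).\tag{5}$$
This holds on every sample path. Together with (4), it proves the first claim.

**Step 3: for linear rewards, no action stays too uncertain.** We show that the event
$$\mathfrak L_t\triangleq\Big\{V_t(A)\le\frac{16\Delta(A)^2}{\beta\log t}\ \text{ for all }A\in\mathcal A^-\Big\}$$
has probability tending to $1$. Fix $A\in\mathcal A^-$, and set
$$\mathfrak B_s\triangleq\{\mathbf e_A^{\mathsf T}(\boldsymbol\theta_s-\boldsymbol\mu^*)\ge2\Delta(A)\},\qquad q_s\triangleq\mathbb P[\mathfrak B_s\mid\mathcal H_s].$$
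On $\mathfrak B_s$, the sampled value of $A_s$ is at least that of $A$, so $\mathbf e_{A_s}^{\mathsf T}(\boldsymbol\theta_s-\boldsymbol\mu^*)\ge\Delta_{\min}$. If $\mathfrak G_t$ also holds, (3) gives $V_s(A_s)\ge4\Delta_{\min}^2/\ell_t$. By Lemma 2, this occurs in $O(\log t)$ rounds. Hence
$$\mathbb E\sum_{s\le t}q_s\le O(\log t)+t\,\mathbb P[\neg\mathf G_t]=O(\log t).$$

Suppose now that $A$ violates the inequality in $\mathfrak L_t$ and that $\max_{s\le t}U_s\le\frac14\log t$. Given $\mathcal H_s$, the variable $\mathbf e_A^{\mathsf T}(\boldsymbol\theta_s-\boldsymbol\mu^*)$ is Gaussian. Its mean is at least $-\sqrt{U_sV_s(A)}$, and its variance is $\beta V_s(A)\ge\beta V_t(A)$. With $\bar\Phi$ the standard Gaussian tail, every round $s\le t$ satisfies
$$q_s\ge\bar\Phi\Big(\frac{2\Delta(A)}{\sqrt{\beta V_s(A)}}+\sqrt{U_s/\beta}\Big)\ge\bar\Phi\big(\sqrt{\log t}\big)=t^{-1/2-o(1)}.$$
Then $\sum_{s\le t}q_s\ge t^{1/2-o(1)}$, which has probability $o(1)$ by Markov's inequality. Lemma 4 and a union bound over $A$ complete the step.

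**Step 4: bound for linear rewards.** Let $t_0=\lceil\sqrt T\rceil$, and suppose that $\mathfrak L_{t_0}$ holds. For $t\in\mathcal T$ with $t\ge t_0$,
$$V_{t_0}(A_t)\le\frac{32\Delta_t^2}{\beta\log T}\le2^{11}V_t(A_t).$$
So the set $G'_t=\{i\in A_t:V_{i,t}\ge2^{-12}V_{i,t_0}\}$ carries at least half of $V_t(A_t)$. Lemma 3 with $D_i=\Delta_tz_i$ gives
$$\Delta_t\le\frac{\ell_TV_t(A_t)}{\Delta_t}\le16\,\ell_T\sum_{i\in G_t'}z_i\,y_{i,t}.$$
If $i\in G'_t$, then $W_{i,t}\le2^{13}W_{i,t_0-1}$. The corresponding $y_{i,t}$ thus sum to at most $13\log2$, and these rounds cost at most $145\,\ell_T\tau$ in total.

On $\neg\mathfrak L_{t_0}$, which has probability $o(1)$, we use (5). By Step 1, the rounds outside $\mathcal T$ cost $O(1)$ in expectation. We obtain
$$R_T\le R_{t_0}+145\,\ell_T\tau+o(\log T).$$
By Step 2, $\bar c=\limsup R_T/\log T$ is finite. The last display gives $\bar c\le\bar c/2+145\cdot64\,\beta\tau$, which proves the second claim. ∎

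## B Proof of Proposition 1

If $\mathbf D$ is admissible, then $z_i=D_i/\Delta_{i,\min}$ is feasible for $\tau$. This proves the first bound.

For $\boldsymbol\lambda\ge0$ supported on $A$,
$$\boldsymbol\lambda^{\mathsf T}\mathbf C\boldsymbol\lambda\le\sum_{i,j\in A}\frac{\lambda_i^2+\lambda_j^2}2(0\vee C_{ij})=\sum_{i\in A}\lambda_i^2\sum_{j\in A}(0\vee C_{ij}).$$
Splitting a general vector into its positive and negative parts costs a factor $2$. So twice the vector of summands of $\gamma$ is feasible. ∎

## C Proof of Theorem 2

Write $z(S)=\sum_{i\in S}z_i$ and $\|\boldsymbol\lambda\|_{\mathbf C}^2=\boldsymbol\lambda^{\mathsf T}\mathbf C\boldsymbol\lambda$. Every $\mathbf z$ that is feasible for $\tau$ satisfies
$$v(S)\le\Delta(A)\,z(S)\qquad\text{whenever }S\subset A\in\mathcal A^-.\tag{6}$$
Summing over disjoint sets gives $\omega\le\tau$. We now prove the upper bound.

**Step 1: some $\mathbf z\ge0$ satisfies (6) with $z([n])\le2e\,\omega$.** Let $f(S)=\max\{v(S)/\Delta(A):S\subset A\in\mathcal A^-\}$, with $f(S)=0$ if there is no such $A$.

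By linear programming duality, the least value of $z([n])$ under (6) equals $\sum_Sy_Sf(S)$, for some weights $y_S\ge0$ on nonempty sets with $\sum_{S\ni i}y_S\le1$ for all $i$. Increasing the weights of singletons, we may assume equality for every $i$.

We round this fractional packing at random, as is common in welfare maximization (e.g., Feige, 2009). Independently for each $S$, draw a Poisson number of copies of $S$, with mean $y_S/2$. In each copy, keep only the arms that belong to no other copy. The kept parts are disjoint.

For a Poisson variable $N$ of mean $\nu$, we have $\mathbb E[Ng(N-1)]=\nu\,\mathbb E\,g(N)$. So the kept parts of the copies of $S$ have expected total variance $\frac{y_S}2\,\mathbb E\,v(S')$. Here $S'$ is the part of $S$ left uncovered by an independent draw of all the copies.

Each $i\in S$ lies in $S'$ with probability exactly $e^{-1/2}$. Since $\mathbf C\succeq0$, Jensen's inequality gives $\mathbb E\,v(S')\ge v(S)/e$. Pair each kept part with an action attaining $f(S)$, ignoring sets with $f(S)=0$. Taking expectations,
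$$\omega\ge\frac1{2e}\sum_Sy_Sf(S).$$

**Step 2: from sets to nonnegative vectors.** Let $\mathbf z$ satisfy (6), and let $\boldsymbol\lambda\ge0$ be supported on $S\subset A\in\mathcal A^-$. Applying (6) to singletons gives $z_i\ge C_{ii}/\Delta(A)>0$ on $A$.

Number the arms of $S$ so that $\lambda_1\ge\dots\ge\lambda_k$. Set $\lambda_{k+1}=0$, $Z_0=0$ and $Z_j=z_1+\dots+z_j$. The triangle inequality and summation by parts give
$$\frac{\|\boldsymbol\lambda\|_{\mathbf C}}{\sqrt{\Delta(A)}}\le\sum_j(\lambda_j-\lambda_{j+1})\sqrt{Z_j}=\sum_j\lambda_j\big(\sqrt{Z_j}-\sqrt{Z_{j-1}}\big).$$
For $j\ge2$,
$$\frac{(\sqrt{Z_j}-\sqrt{Z_{j-1}})^2}{z_j}=\tanh\Big(\frac14\log\frac{Z_j}{Z_{j-1}}\Big)\le\frac14\log\frac{Z_j}{Z_{j-1}},$$
and the left side equals $1$ for $j=1$. By Cauchy–Schwarz,
$$\|\boldsymbol\lambda\|_{\mathbf C}^2\le\Big(1+\frac14\log\frac{z(S)}{\min_{i\in S}z_i}\Big)\,\Delta(A)\sum_iz_i\lambda_i^2.\tag{7}$$

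**Step 3: arbitrary vectors.** Suppose that $\boldsymbol\lambda$ is a sum of disjointly supported vectors $\boldsymbol\lambda^{(k)}$, each satisfying
$$\|\boldsymbol\lambda^{(k)}\|^2_{\mathbf C}\le c_k\,\Delta(A)\sum_iz_i\big(\lambda_i^{(k)}\big)^2.$$
By the triangle and Cauchy–Schwarz inequalities, $\boldsymbol\lambda$ satisfies the same bound with constant $\sum_kc_k$. We use this in two ways.

First, add $\omega/n$ to each coordinate of the vector from Step 1. Its sum is then at most $(2e+1)\omega$, and the ratio in (7) is at most $(2e+1)n$. Splitting $\boldsymbol\lambda$ by sign gives
$$\tau\le(2e+1)\Big(2+\tfrac12\log\big((2e+1)n\big)\Big)\omega\le19(1+\log n)\,\omega.$$

Second, keep the vector from Step 1 and fix $A\in\mathcal A^-$. On the arms with $\Delta(A)z_i\ge mC_{ii}$, the constant $1$ works, because $\mathbf C_A\preceq m\operatorname{diag}(C_{ii})_{i\in A}$. The other arms satisfy $C_{ii}\le\Delta(A)z_i<mC_{ii}$, so on them the ratio in (7) is at most $m^2\rho$. Splitting these arms by the sign of $\lambda_i$ gives
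$$\tau\le2e\Big(3+\tfrac12\log(m^2\rho)\Big)\omega\le19\big(1+\log(m\rho)\big)\,\omega.\qquad∎$$

## D Proofs of Theorem 3 and Corollary 1

We use the standard change-of-measure inequality (Graves and Lai, 1997; Garivier et al., 2019). Let $M_{A,T}$ be the expected number of plays of $A$ under $\mathcal N(\boldsymbol\mu^*,\mathbf C)$. Let $\mathrm{KL}_A(\mathbf d)$ be the divergence between the laws of $\mathbf X_A$ under the means $\boldsymbol\mu^*$ and $\boldsymbol\mu^*+\mathbf d$. If the unique optimal action for $\boldsymbol\mu^*$ is not optimal for $\boldsymbol\mu^*+\mathbf d$, then every consistent policy satisfies
$$\liminf_{T\to\infty}\frac1{\log T}\sum_AM_{A,T}\,\mathrm{KL}_A(\mathbf d)\ge1.\tag{8}$$

### D.1 Proof of Theorem 3

**Step 1: the instance.** Let $H\ge3$, $q=2^H$, and $\pi_l=2^{-l}$ for $l\in[H]$. Choose subsets $F_l$ of the field $\mathbb F_q$ with $|F_l|=\pi_lq$.

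Let $\Omega$ be the set of the $q^5$ polynomials over $\mathbb F_q$ of degree at most $4$, and write $\mathsf E$ for the uniform average over $x\in\Omega$. The values $(x(a))_{a\in\mathbb F_q}$ are uniform and $5$-wise independent. Define
$$\psi_{l,a}(x)\triangleq\frac{\mathbb I\{x(a)\in F_l\}-\pi_l}{\sqrt{\pi_l(1-\pi_l)}},\qquad\eta_l\triangleq\sqrt{\frac{1-\pi_l}{\pi_l}}.$$
Thus $\psi_{l,a}(x)=\eta_l$ when $x(a)\in F_l$. A direct computation gives
$$\mathsf E\psi_{l,a}=0,\qquad\mathsf E\psi_{l,a}^2=1,\qquad\mathsf E\psi_{l,a}^4\le1/\pi_l,\qquad\mathsf E[0\vee\psi_{l,a}]\le\sqrt{\pi_l}.$$

The actions are $\emptyset$ and the sets
$$A_a\triangleq\{(l,x)\in[H]\times\Omega:\ x(a)\in F_l\},\qquad a\in\mathbb F_q.$$
The arms are the pairs $(l,x)$ that belong to some action. All sets $A_a$ have the same size $m$, and $q^5/2\le m\le n\le Hq^5$.

Fix $\Delta>0$. With independent standard Gaussians $g_{\{a,b\}}$ for $a\ne b$, and $g'_{l,a}$, the outcomes are
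$$X_{l,x}=-\frac\Delta m+\frac1{q^5}\Big(\sum_{\{a,b\}}g_{\{a,b\}}\,\psi_{l,a}(x)\psi_{l,b}(x)+\sum_ag'_{l,a}\,\psi_{l,a}(x)\Big).$$
Let $\mathbf C$ be their covariance matrix. Its diagonal is positive, so $\omega>0$. The empty action is optimal, and each $A_a$ has gap $\Delta$.

**Step 2: the regret is at least of order $H^2/\Delta$.** Fix $a$, put $s=\Delta/(H-1)$, and consider the shift $d_{l,x}=s\,q^{-5}\eta_l\psi_{l,a}(x)$. It raises the reward of $A_a$ by
$$s\sum_l\pi_l\eta_l^2=s\sum_l(1-\pi_l)>\Delta,$$
so $\emptyset$ is no longer optimal.

On $A_b$ with $b\ne a$, we have $\psi_{l,b}=\eta_l$. There, the shift is produced by adding $s$ to the single variable $g_{\{a,b\}}$. By data processing, $\mathrm{KL}_{A_b}(\mathbf d)\le s^2/2$.

On $A_a$, the shift is produced by adding $s\eta_l$ to each $g'_{l,a}$. So $\mathrm{KL}_{A_a}(\mathbf d)\le\frac{s^2}2\sum_l\eta_l^2\le s^2q$.

Averaging (8) over the $q$ choices of $a$ gives $\liminf\frac32s^2\sum_bM_{A_b,T}/\log T\ge1$. Therefore
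$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ge\frac{2(H-1)^2}{3\Delta}.\tag{9}$$

**Step 3: the variance of one piece.** Let $S\subset A_c$. Let $f_l$ be the indicator of $\{x:(l,x)\in S\}$, and put $\phi_l=\mathsf Ef_l$. Then
$$v(S)=\sum_{l,a}\big(\mathsf E[f_l\psi_{l,a}]\big)^2+\sum_{\{a,b\}}\Big(\sum_l\mathsf E[f_l\psi_{l,a}\psi_{l,b}]\Big)^2.$$
By Bessel's inequality, the first sum is at most $\sum_l\phi_l$.

For the second sum, let $\mathsf E_l$ denote the average conditional on $x(c)\in F_l$. Under $\mathsf E_l$, the functions $(\psi_{l,a})_{a\ne c}$ keep their laws and are $4$-wise independent. Put $\delta_l=\mathsf E_lf_l=\phi_l/\pi_l\le1$.

*Pairs that do not contain $c$.* The corresponding products $\psi_{l,a}\psi_{l,b}$ are orthonormal under $\mathsf E_l$. By Bessel's inequality, the vector $\big(\mathsf E[f_l\psi_{l,a}\psi_{l,b}]\big)_{\{a,b\}\not\ni c}$ has squared norm at most $\pi_l^2\delta_l=\pi_l\phi_l$. These pairs contribute at most
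$$\Big(\sum_l\sqrt{\pi_l\phi_l}\Big)^2\le\sum_l\phi_l.$$

*Pairs that contain $c$.* These contribute $\big\|\sum_l\sqrt{\pi_l(1-\pi_l)}\,\mathbf h_l\big\|_2^2$, where $h_{l,a}=\mathsf E_l[f_l\psi_{l,a}]$ for $a\ne c$. Bessel's inequality gives $\|\mathbf h_l\|_2^2\le\delta_l$. Since $0\le f_l\le1$ and $\psi_{l,a}$ is centered, we also have $\|\mathbf h_l\|_\infty\le\sqrt{\pi_l}$.

We show that different levels are nearly orthogonal. The tool is a fourth-moment bound of the kind used on the biased cube (Keevash et al., 2024). For $l\le k$, let $Y=\sum_{a\ne c}h_{k,a}\psi_{l,a}$. Then
$$\mathsf E_lY^4\le3\|\mathbf h_k\|_2^4+\frac{\|\mathbf h_k\|_\infty^2\|\mathbf h_k\|_2^2}{\pi_l}\le3\delta_k^2+\frac{\pi_k}{\pi_l}\delta_k\le4\delta_k.$$
By Hölder's inequality, $|\mathbf h_l^{\mathsf T}\mathbf h_k|=|\mathsf E_l[f_lY]|\le\sqrt2\,\delta_l^{3/4}\delta_k^{1/4}$. Consequently,
$$\sqrt{\pi_l\pi_k}\,|\mathbf h_l^{\mathsf T}\mathbf h_k|\le\sqrt2\cdot2^{-(k-l)/4}\,\phi_l^{3/4}\phi_k^{1/4}.$$

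**Step 4: summing over disjoint pieces.** Over a family of disjoint pieces, the values $\phi_l$ sum to at most $1$ for each $l$. By Hölder's inequality, so do the values $\phi_l^{3/4}\phi_k^{1/4}$. Step 3 then gives
$$\Delta\,\omega\le2H+\sqrt2\sum_{l,k\in[H]}2^{-|k-l|/4}\le2H+\sqrt2\,\frac{1+2^{-1/4}}{1-2^{-1/4}}\,H\le20H.$$
We have $H-1\ge2H/3$ and $\log n\le5H$. So the right side of (9) is at least $\frac{8H}{27\cdot20}\,\omega\ge\frac{\omega\log n}{400}$. ∎

### D.2 Proof of Corollary 1

Since $\mathcal F$ is closed under taking subsets, $\omega\le v^*(\mathcal F,\mathbf C)/\Delta$. Part (a) follows from Theorems 1 and 2.

For (b), take nonempty disjoint sets $S_j$ attaining $v^*(\mathcal F,\mathbf C)$. They cover $[n]$ and have $v(S_j)>0$, since otherwise using singletons would increase the sum. Let $\mathcal A=\{\emptyset,S_1,S_2,\dots\}$. Take Gaussian outcomes with covariance $\mathbf C$ and with $\mu_i^*=-\Delta/|S_j|$ for $i\in S_j$.

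Apply (8) to the shift that equals $(1+\varepsilon)\Delta\,(\mathbf C\mathbf e_{S_j})_i/v(S_j)$ for $i\in S_j$ and vanishes elsewhere. It makes $S_j$ optimal. Its only nonzero divergence is $\mathrm{KL}_{S_j}=(1+\varepsilon)^2\Delta^2/(2v(S_j))$. Letting $\varepsilon\to0$ gives $\liminf M_{S_j,T}/\log T\ge2v(S_j)/\Delta^2$. Summing over $j$ proves (b). ∎

## E Proof of Theorem 4

Restrict all vectors and matrices to the arms that belong to suboptimal actions. Below, $A$ ranges over $\mathcal A^-$. For $\boldsymbol\alpha>0$, let $\mathbf J(\boldsymbol\alpha)=\sum_A\alpha_A\mathbf C_A^{-1}$, where each inverse is padded with zeros. This matrix is positive definite.

**Step 1: an inequality for every allocation.** We claim that
$$\sum_A\frac{\alpha_A}{\Delta(A)}\,\mathbf e_A^{\mathsf T}\mathbf J(\boldsymbol\alpha)^{-1}\mathbf e_A\le\omega.\tag{10}$$
Put $N_i=\sum_{A\ni i}\alpha_A$, $N_{ij}=\sum_{A\ni i,j}\alpha_A$ and $\Sigma_{ij}=C_{ij}N_{ij}/(N_iN_j)$. For all $\boldsymbol\lambda$ and $\mathbf d$, Cauchy–Schwarz gives
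$$\boldsymbol\lambda^{\mathsf T}\mathbf d=\sum_A\alpha_A\sum_{i\in A}\frac{\lambda_i}{N_i}\,d_i\le\sqrt{\boldsymbol\lambda^{\mathsf T}\boldsymbol\Sigma\boldsymbol\lambda}\ \sqrt{\mathbf d^{\mathsf T}\mathbf J(\boldsymbol\alpha)\mathbf d}.$$
Hence $\mathbf J(\boldsymbol\alpha)^{-1}\preceq\boldsymbol\Sigma$. From $(N_i-N_{ij})(N_j-N_{ij})\ge0$ and $C_{ij}\ge0$, we get
$$\Sigma_{ij}\le\frac{C_{ij}}{N_i+N_j-N_{ij}}.$$

We now use the min-wise sampling of Broder (1997). Give each action $A$ an independent exponential clock of rate $\alpha_A$. Assign each arm to the first action to ring among those that contain it, and let $S_A$ be the set of arms assigned to $A$.

These sets are disjoint, and $\mathbb P[i,j\in S_A]=\alpha_A/(N_i+N_j-N_{ij})$ for $i,j\in A$. The left side of (10) is therefore at most $\mathbb E\sum_Av(S_A)/\Delta(A)\le\omega$.

**Step 2: minimax.** Normalize by $\sum_A\alpha_A\Delta(A)=1$, and let
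$$\Phi_A(\boldsymbol\alpha)=\mathbf e_A^{\mathsf T}\mathbf J(\boldsymbol\alpha)^{-1}\mathbf e_A/\Delta(A)^2.$$
Each $\Phi_A$ is convex in $\boldsymbol\alpha$. For a positive probability vector $\boldsymbol\nu$ on $\mathcal A^-$, the choice $\alpha_A=\nu_A/\Delta(A)$ in (10) gives $\sum_A\nu_A\Phi_A(\boldsymbol\alpha)\le\omega$.

Mixing with a vanishing amount of the uniform vector shows that $\inf_{\boldsymbol\alpha}\sum_A\nu_A\Phi_A(\boldsymbol\alpha)\le\omega$ for every probability vector $\boldsymbol\nu$. Sion's minimax theorem then yields $\inf_{\boldsymbol\alpha}\max_A\Phi_A(\boldsymbol\alpha)\le\omega$.

Every shift in the definition of $c^*$ has $\mathbf e_A^{\mathsf T}\mathbf d>\Delta(A)$ for some $A$. By Cauchy–Schwarz, it satisfies $\mathbf d^{\mathsf T}\mathbf J(\boldsymbol\alpha)\mathbf d\ge1/\max_A\Phi_A(\boldsymbol\alpha)$. So the allocation $2\max_A\Phi_A(\boldsymbol\alpha)\cdot\boldsymbol\alpha$ is feasible, and $c^*\le2\omega$.

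Finally, suppose that the actions are disjoint. Nonnegativity of the entries of $\mathbf C$ gives $\omega=\sum_Av(A)/\Delta(A)$. The shifts of Appendix D.2 force $\alpha_A\ge2v(A)/\Delta(A)^2$ for each $A$, so $c^*=2\omega$. ∎
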